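# The Price of a Fixed Point Oracle in Stochastic Convex Optimization on Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how far the error bound of Iiduka and Sakai for stochastic convex optimization over the fixed point set $X$ of a quasinonexpansive mapping $T$ can be improved. On $m$-dimensional hyperbolic space, their bound is $O(BD\sqrt{\zeta/n})$. Here $n$ counts stochastic subgradients with second moment at most $B^2$, $D$ bounds the diameter of $X$, and $\zeta=D/\tanh D$. We first show that, for every known compact convex set $X$ and $n\ge D$, the minimax error is $B\Gamma(X)/\sqrt n$ up to absolute constants, where $\Gamma(X)$ measures the binary branching of $X$. We then suppose that $X$ is accessible only through $T$, contains a given unit ball, and satisfies $\Gamma(X)\le\gamma$, where $40D\le\gamma\le D^{3/2}$ and $D\le n\le\exp(\gamma^{2/3})$. With $\exp(cm\gamma^{2/3})$ evaluations of $T$, no algorithm improves the order $BD\sqrt{\zeta/n}$, even if $T$ is the metric projection. With $\exp(Cm\gamma^{2/3})$ evaluations of any quasinonexpansive $T$, the error falls to $O(B\gamma/\sqrt n)$. The whole curvature factor can therefore be caused by the way the constraint is accessed. All results count oracle calls only.

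**Keywords:** fixed point, hyperbolic space, lower bound, oracle complexity, quasinonexpansive mapping, Riemannian stochastic optimization

**Mathematics Subject Classification:** 90C15, 90C25, 90C60, 53C23

## 1 Introduction

Hyperbolic representations of hierarchical data [14] have motivated much work on stochastic optimization in negative curvature. Riemannian stochastic gradient methods were analyzed in [4, 16], and adaptive variants in [3].

Iiduka and Sakai [12] extended these methods to complicated constraint sets. They write the set as the fixed point set of a quasinonexpansive mapping $T$ and evaluate $T$ once per iteration. On hyperbolic space of curvature $-1$, without momentum and with a tuned step-size, their Theorem 5.1 bounds the expected error of a convex objective by

$$O\big(BD\sqrt{\zeta/n}\big),\qquad \zeta=\zeta(D):=D/\tanh D. \tag{1.1}$$

This exceeds the Euclidean rate by the factor $\sqrt\zeta$.

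Several lower bounds show that curvature has a cost. Hamilton and Moitra [11] proved one for noisy gradients in the hyperbolic plane, and Criscitiello and Boumal [6] proved bounds for exact oracles. Recently, Criscitiello [5] and Wu et al. [15] showed that (1.1) is optimal for deterministic algorithms with exact subgradients in high dimension. In these results, the minimizer ranges over a ball. The curvature factor can be avoided for special objectives [9].

This paper studies the role of the constraint set under the stochastic oracle of [12]. In Euclidean space, every convex set of diameter $D$ has minimax error of order $BD/\sqrt n$, and one projection per step attains it. The shape of the set is thus irrelevant, and a projection oracle is as good as a full description. We show that both statements fail in hyperbolic space.

The main contribution is a threshold for the number of evaluations of $T$ (Theorems 5.2 and 5.3). Consider sets that contain a given unit ball and have diameter at most $D$ and *branching radius* $\Gamma(X)\le\gamma$, with $\gamma$ and $n$ in the ranges given in the abstract. Then (1.1) remains optimal with $\exp(cm\gamma^{2/3})$ exact projections, whereas $\exp(Cm\gamma^{2/3})$ evaluations of any quasinonexpansive $T$ give error $O(B\gamma/\sqrt n)$. For $\gamma=40D$, each of these sets would admit the Euclidean rate if it were known.

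The second contribution is the characterization behind this threshold (Theorem 5.1). For every known compact convex set and $n\ge D$, the minimax error has order $B\Gamma(X)/\sqrt n$, with constants independent of the dimension. Ordinary packing numbers can overestimate this order by a factor $\sqrt m$ (Section 6).

Several ingredients come from earlier work. The information-theoretic arguments follow [1, 11]. The search procedure adapts multiplicative-weights search with erroneous answers on graphs [8]. Our binary sets resemble the hierarchically separated trees of [2]. Their role has a discrete precedent in [7], where the treedepth of a tree is shown to be attained, up to a constant factor, by a subcubic subtree.

Our lower bounds use noise, so they do not subsume [5, 15]. They extend to the products considered in [12] when the factors are hyperbolic, while our upper bounds concern one factor. The algorithms are not claimed to be computationally efficient.

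## 2 Mathematical Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A set is *$r$-separated* if its distinct points are at distance at least $r$.

### 2.1 Hyperbolic space and Gromov product

Let $M$ be the hyperbolic space of dimension $m\ge2$ and curvature $-1$, with distance $d$, geodesic segments $[a,b]$, and closed balls $\mathbb B(x,\lambda)$. Convexity is geodesic. Let $u_x(a)\in T_xM$ be the unit vector pointing to $a$, with $u_x(x):=0$. Fix $o\in M$ and define

$$|x|:=d(o,x),\qquad (a|b)_x:=\tfrac12\{d(x,a)+d(x,b)-d(a,b)\},\qquad (a|b):=(a|b)_o .$$

The Gromov product $(a|b)_x$ is 1-Lipschitz in $a$ and in $b$, and it lies in $[0,d(x,a)]$. Expanding the definition gives

$$(a|b)_x+(x|b)_a=d(x,a), \tag{2.1}$$

$$(a|b)=|x|+(a|b)_x-(a|o)_x-(b|o)_x. \tag{2.2}$$

The next proposition collects standard facts. All proofs are in Supplementary Material.

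**Proposition 2.1.** *For all $a,b,q,x\in M$, the following hold.*

(i) $(a|b)_x\ge\min\{(a|q)_x,(q|b)_x\}-1$.

(ii) $d(x,[a,b])\le(a|b)_x+2$.

(iii) *If $a'\in[x,a]$, $b'\in[x,b]$, and $d(x,a')=d(x,b')\le(a|b)_x$, then $d(a',b')\le4$.*

(iv) $\|u_x(a)-u_x(b)\|\le2e^{-(a|b)_x}$.

(v) *For $0<\tau\le1\le\lambda$, a $\tau$-separated subset of $\mathbb B(x,\lambda)$ has at most $\exp(Cm(\lambda+\log(1/\tau)))$ points.*

We refer to (i) as *hyperbolicity*.

### 2.2 Binary sets and branching radius

Call $Z\subset M$ *binary* if, for any three distinct $a,b,q\in Z$, the largest and smallest of $(a|b)$, $(a|q)$, $(b|q)$ differ by at least $4$. Informally, the geodesics from $o$ to $Z$ never split three ways at one place. For a nonempty bounded set $X$, let $b_r(X)$ be the largest size of an $r$-separated binary subset of $X$. The *branching radius* of $X$ is

$$\Gamma(X):=\sup_{r>0}\ r\sqrt{\log_2 b_r(X)}.$$

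It is monotone under inclusion.

**Proposition 2.2.**

(i) *If $Z$ is binary, $k\ge0$ is an integer, and $(a|b)\in[t,t+3k)$ for all distinct $a,b\in Z$, then $|Z|\le2^k$.*

(ii) *A binary subset of a ball of radius $\lambda$ has at most $2^{2\lambda+1}$ points. A compact set $X$ of diameter $D>0$ satisfies $D\le\Gamma(X)\le D\sqrt{3\zeta(D)}$.*

(iii) *If $S$ lies within distance $\lambda\in[1,D]$ of a segment of length at most $D$, then $r^2\log_2b_r(S)\le24D^2+80\lambda^3$ for all $r\le D$.*

### 2.3 Quasinonexpansivity and fixed point set

A mapping $T\colon M\to M$ with $\mathrm{Fix}(T)\neq\emptyset$ is *quasinonexpansive* if $d(T(x),z)\le d(x,z)$ for all $x\in M$ and $z\in\mathrm{Fix}(T)$. Its fixed point set is closed and convex. The metric projection $P_X$ onto a nonempty closed convex set $X$ is an example, with $\mathrm{Fix}(P_X)=X$ [12, Section 2.3].

## 3 Stochastic Optimization over Known and Unknown Fixed Point Sets

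We study the convex, one-factor case of [12, Problem 3.1].

**Problem 3.1.** Let $T\colon M\to M$ be quasinonexpansive, let $X:=\mathrm{Fix}(T)$ be compact with $o\in X$, and let $f\colon M\to\mathbb R$ be convex. Find $\hat x$ with small *error* $\mathbb E[f(\hat x)-f_\star]$, where $f_\star:=\min_Xf$.

The objective is accessed under the conditions of [12].

- **(C1)** Each subgradient call uses an independent copy of a random vector $\xi$.
- **(C2)** A call at $x\in M$ returns $\mathsf G(x,\xi)\in T_xM$ with $\mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$.
- **(C3)** $\mathbb E\|\mathsf G(x,\xi)\|^2\le B^2$ for all $x\in M$, where $B$ is known.

These conditions make $f$ $B$-Lipschitz. They do not require the noise to come from convex sample functions.

An algorithm may be adaptive and randomized, may query anywhere in $M$, and makes at most $n\ge1$ subgradient calls. In the *known-set model*, it is given $X$. In the *fixed point model*, it may instead evaluate $T$ at most $Q$ times, and it is told that $T$ belongs to

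$$\mathcal T(D,\gamma):=\{T:\ \mathbb B(o,1)\subset \mathrm{Fix}(T),\ \operatorname{diam}\mathrm{Fix}(T)\le D,\ \Gamma(\mathrm{Fix}(T))\le\gamma\}.$$

Our algorithms return points of $X$. Our lower bounds also cover infeasible outputs, such as the averaged iterate of [12].

We use one result of Zhang and Sra [16]. On a known compact convex set $K$ of diameter at most $\lambda$, the averaged projected stochastic subgradient method with $k$ calls returns a point $\mathrm{SGD}(K,k)\in K$ with

$$\mathbb E f(\mathrm{SGD}(K,k))-\min_Kf\le B\lambda\sqrt{\zeta(\lambda)/k}. \tag{3.1}$$

If $K$ is a segment, the problem is one-dimensional and Euclidean, so $\zeta(\lambda)$ can be replaced by $1$.

## 4 Search Algorithm for a Known Constraint Set

In this section, $B=1$, the set $X$ is known and has diameter $D>0$, and $\Gamma:=\Gamma(X)$. We fix a minimizer $z$ of $f$ over $X$.

A *question* is a point $v\in X$, and an *answer* is a point $y\in M$. The answer is *true for $x$* if $(y|x)_v\ge21$, so that the geodesics from $v$ to $y$ and to $x$ start out together. Put

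$$H(v,y):=\{a\in M:(y|a)_v\ge18\}.$$

Given a nonempty finite set $Z\subset X$ with positive weights, let $\Phi(S)$ be the largest total weight of a binary subset of $Z\cap S$.

**Proposition 4.1.** *There is $v\in X$ such that $\Phi(H(v,y))\le\frac{64}{65}\Phi(M)$ for every $y\in M$.*

The procedure $\mathrm{Search}(r,t)$ gives unit weights to a maximal $r$-separated set $Z\subset X$. In each of $t\ge1$ rounds, it asks the question $v$ of Proposition 4.1, receives an answer $y$, and halves the weights outside $H(v,y)$. At the end, a point of $X$ is *plausible* if at most $t/400$ answers were false for it.

**Proposition 4.2.** *If $r\ge1$ and $t\ge900\log_2b_r(X)$, then, whatever the answers, any two plausible points are within distance $8000r$.*

Answers are obtained from stochastic subgradients. Call $y\in X$ *$s$-flat* if $f(y)-f_\star\le s\max\{1,d(y,z)\}$.

**Proposition 4.3.** *For $v\in X$ and $s\in(0,1]$, there is a procedure $\mathrm{Probe}(v,s)$ that makes at most $C/s^2$ calls and returns $y\in X$ labeled "direction" or "flat". With probability at least $1-1/3200$, the label is correct: $y$ is true for $z$ in the first case and $s$-flat in the second.*

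Algorithm 1 aims to maintain a point $w$ within distance $R$ of $z$ and an $s$-flat point $y$. Each pass halves $R$ or $s$. Here $C_1$ is a sufficiently large absolute constant.

**Algorithm 1** (input $\varepsilon>0$; if $\varepsilon\ge D$, return $o$)

1. Set $w\leftarrow o$, $R\leftarrow D$, $y\leftarrow o$, $s\leftarrow1$.
2. While $Rs>\varepsilon$ and $R\ge16000$:
   - Set $r:=R/16000$ and $t:=\lceil C_1(\Gamma^2/r^2+Rs/\varepsilon)\rceil$.
   - Run $\mathrm{Search}(r,t)$, answering each question $v$ with the point returned by $\mathrm{Probe}(v,s/2)$.
   - If more than $t/800$ answers are labeled "flat", let $y$ be one of them, chosen uniformly, and halve $s$.
   - Otherwise, let $w$ be a plausible point (or $o$ if there is none) and halve $R$.
3. If $R<16000$, set $K:=X\cap\mathbb B(w,R)$. Otherwise, set $K:=X\cap\mathbb B(q,4)$, where $q\in[y,w]$ and $d(y,q)=\max\{0,d(y,w)-R\}$.
4. Return $\mathrm{SGD}(K,\lceil C_1\Gamma^2/\varepsilon^2\rceil)$.

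## 5 Complexity analyses of Problem 3.1

### 5.1 Known constraint set

Let $\mathcal E_n(X)$ be the minimax error in the known-set model, over all $f$ and $\mathsf G$ satisfying (C1)–(C3).

**Theorem 5.1.** *For every $m\ge2$, every compact convex set $X\ni o$ of diameter $D>0$, and every $n\ge D$,*

$$c\,\frac{B\,\Gamma(X)}{\sqrt n}\le\mathcal E_n(X)\le C\,\frac{B\,\Gamma(X)}{\sqrt n}.$$

*The upper bound holds for all $n\ge1$.*

In particular, moving $o$ within $X$ changes $\Gamma(X)$ by at most an absolute factor.

### 5.2 Constraint set given by a mapping

**Theorem 5.2.** *Suppose that $m\ge2$, $40D\le\gamma\le D^{3/2}$, $n\ge D>0$, and*

$$Q\le\exp\big(m\gamma^{2/3}/4000\big).$$

*For every algorithm in the fixed point model, there are a metric projection $T\in\mathcal T(D,\gamma)$ and $f,\mathsf G$ satisfying (C1)–(C3) such that*

$$\mathbb E[f(\hat x)-f_\star]\ge\frac{BD}{4000}\sqrt{\frac{\zeta(D)}{n}}.$$

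**Theorem 5.3.** *Suppose that $m\ge2$, $2\le D\le\gamma$, and $n\ge1$. There is an algorithm in the fixed point model with*

$$Q\le\exp\big(Cm(\gamma^{2/3}+\log n)\big)$$

*that returns a point of $\mathrm{Fix}(T)$ with error at most $CB\gamma/\sqrt n$, for every $T\in\mathcal T(D,\gamma)$ and all $f,\mathsf G$ satisfying (C1)–(C3).*

Hence, if $40D\le\gamma\le cD^{3/2}$ and $D\le n\le\exp(\gamma^{2/3})$, the number of evaluations needed to reach the known-set rate of the class is $\exp(\Theta(m\gamma^{2/3}))$.

**Corollary 5.1.** *Consider [12, Problem 3.1] with convex objectives on a product of hyperbolic spaces, with second-moment bound $(B^i)^2$ in factor $i$. Suppose that $T^i\in\mathcal T(D^i,\gamma^i)$ is evaluated at most $Q^i$ times and that each $(m^i,D^i,\gamma^i,n,Q^i)$ satisfies the assumptions of Theorem 5.2. Then every algorithm has worst-case error at least $\frac1{4000}\sum_iB^iD^i\sqrt{\zeta(D^i)/n}$.*

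This matches the tuned bound of [12, Theorem 5.1] up to an absolute factor.

## 6 Comparisons for Concrete Constraint Sets

**Proposition 6.1.** *Let $X\ni o$ be compact and convex with diameter $D>0$.*

(i) *If $X$ is the convex hull of $N\ge2$ points, then $\Gamma(X)\le CD\sqrt{\log N}$.*

(ii) *If $X$ is the convex hull of $o$ and finitely many points whose directions from $o$ make pairwise angles of at least $\pi/3$, then $\Gamma(X)\le CD$.*

(iii) *If $X$ is an intersection of closed balls, then $\Gamma(X)\ge cD\sqrt{\zeta(D)}$.*

By (i), the factor $\zeta$ in (1.1) can be replaced by $\log N$ on a known polytope with $N$ vertices.

The sets in (ii) can have $e^{cm}$ vertices at mutual distance at least $D/2$. Using ordinary packing numbers in the definition of $\Gamma$ would then overestimate the error by a factor of order at least $\sqrt m$.

Item (iii) covers the constraint sets of the consistent experiments in [12]. On each such set, (1.1) is optimal for convex objectives and $n\ge D$, even when the set is known.

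## 7 Conclusion

Under the stochastic oracle of [12], the branching radius determines the minimax error on each known compact convex subset of hyperbolic space once $n\ge D$. In the ranges of Section 5.2, benefiting from a bound $\Gamma(X)\le\gamma$ through a fixed point mapping takes $\exp(\Theta(m\gamma^{2/3}))$ evaluations. Below that threshold, (1.1) can be improved only by a constant factor. We have not determined the corresponding set-by-set rates for exact subgradients or for products.

# Supplementary Material

By scaling $f$, we assume $B=1$ throughout.

## Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1:*

(i) This holds in every CAT($-1$) space, even with $\log2$ in place of $1$ [13, Theorems 4.2 and 5.1].

(ii) Take $p\in[a,b]$ with $d(a,p)=(x|b)_a$. By (2.1), $(a|p)_x=(b|p)_x=\frac12\{(a|b)_x+d(x,p)\}$. Now apply (i).

(iii) Applying (i) twice gives $(a'|b')_x\ge d(x,a')-2$.

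(iv) We may assume $a,b\ne x$. Put $\alpha=d(x,a)$, $\beta=d(x,b)$, and $p=(a|b)_x$. The half-angle formula for the angle $\theta$ at $x$ gives

$$\sin^2\frac\theta2=\frac{\sinh(\alpha-p)\sinh(\beta-p)}{\sinh\alpha\,\sinh\beta}\le e^{-2p}.$$

(v) A ball of radius $t$ has volume proportional to $\int_0^t\sinh^{m-1}u\,du$, which lies between $t^m/m$ and $e^{mt}$. Compare the radii $\tau/2$ and $\lambda+1$. ∎

*Proof of Proposition 2.2:*

(i) We use induction on $k$, the case $k=0$ being trivial. It suffices to split $Z$ into two classes within which all products are at least $t+3$. This is trivial unless some pair has $(a|b)<t+3$. In that case, the binary property shows that every other $q\in Z$ has $(a|q)\ge t+4$ or $(b|q)\ge t+4$. Place $q$ with $a$ or $b$ accordingly, and apply hyperbolicity.

(ii) Products of points of $\mathbb B(x,\lambda)$ lie within $2\lambda$ of $|x|$, so (i) gives the first claim. Hence $\Gamma(X)^2\le D^2(2D+1)\le3D^2\zeta(D)$. Any two points form a binary set, so $\Gamma(X)\ge D$.

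(iii) If $r\ge4\lambda$, projecting an $r$-separated subset of $S$ onto the segment gives an $r/2$-separated set. Thus $b_r\le1+2D/r$, and $r^2\log_2b_r\le3D^2$.

If $r<4\lambda$, cover $S$ by at most $1+D/\lambda$ balls of radius $2\lambda$. By (ii), $\log_2b_r\le\frac32D/\lambda+5\lambda$. Hence $r^2\log_2b_r\le24D\lambda+80\lambda^3$. ∎

## Proofs of Propositions 4.1, 4.2, and 4.3

*Proof of Proposition 4.1:* Call a set $S$ *heavy* if $\Phi(S)>\frac{64}{65}\Phi(M)$, and put

$$S(v):=\{a:(a|v)\ge|v|-1\}.$$

The set $S(o)=M$ is heavy. Among the points $v\in X$ with $S(v)$ heavy, choose one with $|v|$ within $1$ of the supremum. Suppose that some $H=H(v,y)$ is heavy.

*Case 1: some $a_0\in Z\cap H$ has $(o|a_0)_v\le7$.* For every $a\in H$, hyperbolicity gives $(a|a_0)_v\ge17$ and then $(o|a)_v\le8$. By (2.2), $(a|a_0)\ge|v|+2$, and in particular $|a_0|\ge|v|+2$.

Take $v'\in[o,a_0]\subset X$ with $|v'|=|v|+2$. Hyperbolicity gives $H\subset S(v')$. Thus $S(v')$ is heavy, contrary to the choice of $v$.

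*Case 2: every $a\in Z\cap H$ has $(o|a)_v>7$.* By (2.1), these points satisfy $t_a:=(a|v)<|v|-7$. Choose binary sets $A\subset Z\cap H$ and $A_1\subset Z\cap S(v)$, each of weight greater than $\frac{64}{65}\Phi(M)$. They are disjoint. For $a\in A$ and $q,q'\in A_1$, hyperbolicity gives

$$\big|(a|q)-t_a\big|\le1,\qquad (q|q')\ge|v|-2. \tag{S.1}$$

Every triple with one point in $A$ and two in $A_1$ therefore satisfies the binary condition.

Split $A$ into the sets $W_j:=\{a\in A:6j\le t_a<6j+6\}$. Products within $W_j$ are at least $6j-1$. By Proposition 2.2(i), a maximal subset of $W_j$ with pairwise products below $6j+12$ has at most $32$ points. By maximality and hyperbolicity, $W_j$ is a union of at most $32$ clusters, within each of which distinct points have product at least $6j+11$.

Keep the heaviest cluster of each $W_j$. Then keep either the even or the odd indices $j$, whichever carry more weight. The resulting set $A'$ has at least $1/64$ of the weight of $A$.

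Distinct $a,b\in A'$ satisfy $|t_a-t_b|\ge6$ or $(a|b)\ge t_a+5$. By (S.1), every triple $a,b,q$ with $q\in A_1$ satisfies the binary condition. So $A'\cup A_1$ is binary. Its weight exceeds $\frac{65}{64}\cdot\frac{64}{65}\Phi(M)=\Phi(M)$, a contradiction. ∎

*Proof of Proposition 4.2:* Initially, $\Phi(M)\le b_r(X)$. After one round, every binary set has weight at most

$$\tfrac12\Phi(M)+\tfrac12\Phi(H(v,y))\le\tfrac{129}{130}\Phi(M).$$

Singletons are binary and $\log_2(130/129)>1/90$. Hence the weight of every $a\in Z$ is halved at least $t/90-\log_2b_r(X)\ge t/100$ times.

Let $x,x'$ be plausible, let $q\in[x,x']$, and choose $a\in Z$ with $d(a,q)<r$. Consider a round whose answer is true for both $x$ and $x'$. The triangle inequality and hyperbolicity give $(x|q)_v\ge(x|x')_v\ge20$, so $(y|q)_v\ge19$. If also $d(v,q)\ge20r$, then $(a|q)_v\ge19$, so $a\in H(v,y)$ and its weight is not halved.

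It follows that at least $t/100-t/200=t/200$ questions lie at distance less than $20r$ from $q$. If $d(x,x')\ge8000r$, we can apply this to $201$ points $q$ spaced $40r$ apart. That gives more than $t$ questions, which is impossible. ∎

*Proof of Proposition 4.3:* Put $K_1:=X\cap\mathbb B(v,23)$, $K_2:=X\cap\mathbb B(v,24)$, $\eta:=s/4$, and $y_i:=\mathrm{SGD}(K_i,k)$.

Let $\sigma\colon[0,1]\to M$ be the geodesic from $y_2$ to $y_1$. For $U$ uniform on $[0,1]$, the variable $\langle\mathsf G(\sigma(U),\xi),\dot\sigma(U)\rangle$ has mean $f(y_1)-f(y_2)$ and second moment at most $48^2$. Let $\Delta$ be the average of $k$ independent copies. Take $k=\lceil C/s^2\rceil$. By (3.1) and Markov's inequality, with probability at least $1-1/3200$,

$$f(y_i)\le\min_{K_i}f+\eta\quad(i=1,2),\qquad |\Delta-f(y_1)+f(y_2)|\le\eta .$$

We show that the label is correct on this event.

If $\Delta>2\eta$, return $y_2$ labeled "direction". Here $f(y_2)<\min_{K_1}f$. The segment $[y_2,z]$ lies in $X\cap\{f\le f(y_2)\}$, so it misses $\mathbb B(v,23)$. Proposition 2.1(ii) gives $(y_2|z)_v\ge21$.

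Otherwise, return $y_1$ labeled "flat". Here $f(y_1)\le\min_{K_2}f+s$. If $d(y_1,z)\le1$, then $z\in K_2$, so $y_1$ is $s$-flat. If not, the point of $[y_1,z]$ at distance $1$ from $y_1$ lies in $K_2$. By convexity, its value is at most $f(y_1)-(f(y_1)-f_\star)/d(y_1,z)$, so again $y_1$ is $s$-flat. ∎

## Proofs of Theorems 5.1, 5.2, and 5.3

Both lower bounds use the following form of Fano's inequality. Here $I$ denotes mutual information.

**Lemma S.1.** *Let $z$ be uniform on a finite $r$-separated set $Z$ with $|Z|\ge2$. If $I(z;\hat x)\le\frac13\log|Z|$, then $\mathbb E\,d(\hat x,z)\ge r/20$.*

*Proof:* Decode $\hat x$ to a nearest point of $Z$, and let $p$ be the probability of error. Fano's inequality gives $\frac23\log|Z|\le h(p)+p\log|Z|$, where $h$ is the binary entropy. Since $h(1/10)<\frac12\log2$, we have $p>1/10$. An error implies $d(\hat x,z)\ge r/2$. ∎

We also use a standard consequence of the chain rule. Suppose that, given the past, a reply has Kullback–Leibler divergence at most $\delta$ from a law that does not depend on $z$. Then it adds at most $\delta$ to the information about $z$.

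*Proof of Theorem 5.1, upper bound:* Consider Algorithm 1 with $\varepsilon<D$. Since $R\le D\le\Gamma$ and $Rs>\varepsilon$, one pass costs at most

$$\frac{Ct}{s^2}\le C\Big(\frac{\Gamma^2}{(Rs)^2}+\frac{R^2}{Rs\,\varepsilon}\Big)\le\frac{C\Gamma^2}{Rs\,\varepsilon}$$

calls. Each pass halves $Rs$, so the total cost is at most $C\Gamma^2/\varepsilon^2$.

Call a pass *good* if at most $t/1600$ of its labels are incorrect. By the Azuma–Hoeffding inequality, a pass fails to be good with probability at most $e^{-ct}\le e^{-cC_1Rs/\varepsilon}$. For large $C_1$, all passes are good with probability at least $9/10$.

In a good pass that updates $w$, the point $z$ is plausible. Proposition 4.2 then gives $d(w,z)\le R$ for the new value of $R$. In a good pass that updates $y$, at least half of the candidates are $s$-flat for the new value of $s$. The choice of $y$ does not affect later passes, and the initial $y$ is $1$-flat. Hence, with probability at least $9/20$, the loop ends with $d(w,z)\le R$ and $y$ $s$-flat.

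On this event, we claim that $\min_Kf\le f_\star+2\varepsilon$. If $R<16000$, then $z\in K$. Otherwise $Rs\le\varepsilon$. Since $d(y,q)\le(w|z)_y$, Proposition 2.1(iii) shows that the point $q'\in[y,z]$ with $d(y,q')=d(y,q)$ belongs to $K$. Moreover $d(q',z)\le2R$. Convexity and flatness give

$$f(q')-f_\star\le s\max\{1,d(q',z)\}\le2\varepsilon,$$

which proves the claim.

The set $K$ has diameter at most $\min\{32000,\Gamma\}$. By (3.1) and Markov's inequality, Algorithm 1 therefore returns a point of value at most $f_\star+3\varepsilon$ with probability at least $1/4$. This is also true when $\varepsilon\ge D$.

To obtain a bound in expectation, put $x_0:=o$ and $\varepsilon_j:=\Gamma(3/4)^{j/2}$. Let $x_j'$ be the output of a fresh run with input $\varepsilon_j$, and set

$$x_j:=\mathrm{SGD}\big([x_{j-1},x_j'],\lceil(4/3)^j\rceil\big).$$

By the segment version of (3.1), the errors $E_j$ of $x_j$ satisfy $E_0\le\varepsilon_0$ and $E_j\le\frac34E_{j-1}+4\varepsilon_j$. Induction gives $E_j\le30\varepsilon_j$. Computing $x_j$ takes at most $C(4/3)^j$ calls, and $x_0$ takes none. The last stage that fits within $n$ calls has error at most $C\Gamma/\sqrt n$. ∎

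*Proof of Theorem 5.1, lower bound:* Let $Z\subset X$ be binary and $r$-separated with $|Z|\ge2$. We construct noise that hides the directions to $Z$ in every dimension.

Fix $x\in M$. For each integer $k\ge0$, let $A_k\subset Z$ be maximal subject to $(a|b)_x\le k$ for distinct $a,b\in A_k$. We make all choices greedily in a fixed order of $Z$, so they are measurable in $x$.

By hyperbolicity, at most one $a\in A_k$ has $(a|o)_x>k+1$. By (2.2), the products $(a|b)$ of the other points lie in $[|x|-2k-2,\,|x|+k]$. Proposition 2.2(i) gives

$$|A_k|\le1+2^{k+1}\le3\cdot2^k.$$

By maximality and Proposition 2.1(iv), every $a\in Z$ has a point $\pi_k(a)\in A_k$ with $\|u_x(a)-u_x(\pi_k(a))\|\le2e^{-k}$. Also $A_{k_*}=Z$ for some $k_*$. Let $(e_j)$ list the nonzero vectors among

$$u_x(a)\quad(a\in A_0),\qquad u_x(a)-u_x(\pi_{k-1}(a))\quad(a\in A_k,\ 1\le k\le k_*).$$

Telescoping gives $u_x(z)=\sum_j\chi_j(z)e_j$ with $\chi_j(z)\in\{0,1\}$ for every $z\in Z$. Furthermore,

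$$\sum_j\|e_j\|\le3+12\sum_{k\ge0}(2/e)^k<49 .$$

Let $z$ be uniform on $Z$, and put $s^2:=\log|Z|/(7500n)$. Proposition 2.2(ii) gives $\log|Z|\le2D+1\le3n$, so $s\le1/50$. With independent standard normal variables $\xi_j$, define

$$f(x):=s\,d(x,z),\qquad \mathsf G(x,\xi):=-s\,u_x(z)+\frac1{10}\sum_j\xi_j\frac{e_j}{\sqrt{\|e_j\|}} .$$

Conditions (C1)–(C3) hold, because the second moment is at most $s^2+0.49$.

The reply is the image of the Gaussian vector $(\xi_j-10s\chi_j(z)\sqrt{\|e_j\|})_j$ under a linear map that does not depend on $z$. This vector has divergence at most $50s^2\sum_j\|e_j\|\le2500s^2$ from the standard Gaussian. Hence $I(z;\hat x)\le2500ns^2=\frac13\log|Z|$.

Since $f_\star=0$, Lemma S.1 shows that the average error is at least $sr/20\ge cr\sqrt{\log_2|Z|/n}$. Taking the supremum over $r$ and $Z$ completes the proof. ∎

*Proof of Theorem 5.2:* We hide a thin convex set along one branch of a tree. Put

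$$\rho:=\gamma^{2/3}/32,\qquad L:=\lfloor D/(16\rho)\rfloor,\qquad N:=\lceil e^{m\rho/4}\rceil .$$

The assumptions imply $D\ge1600$, $50\le\rho\le D/32$, and $L\rho\ge D/32$.

*Step 1: the tree.* We place a tree of depth $2L$ in $M$, rooted at $o$, with edges of length $6\rho$. Vertices of depth less than $L$ have $N$ children, and the other inner vertices have one child. We require that any two neighbors $a,b$ of a vertex $v$, including its parent, satisfy

$$(a|b)_v\le\rho. \tag{S.2}$$

To arrange this, put $\theta:=2e^{-\rho}$. At each vertex, take a maximal $\theta$-separated set of unit tangent vectors that contains the direction to the parent, if there is one. A spherical cap of chordal radius $\theta$ has normalized measure at most $\theta^{m-1}$, so this set has at least $\theta^{1-m}\ge N+1$ elements. Use these as the edge directions. Proposition 2.1(iv) gives (S.2).

Let $p_0,\dots,p_k$ be a simple path in the tree. We claim that $(p_0|p_{i+1})_{p_i}\le\rho+1$ for $i<k$. This is trivial for $i=0$. If it holds for $i-1$, then (2.1) gives $(p_0|p_{i-1})_{p_i}\ge5\rho-1$, and hyperbolicity with (S.2) gives the claim for $i$.

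Each step therefore increases the distance from $p_0$ by at least $4\rho-2$. Applying the same argument to the reversed path, we obtain

$$d(p_0,p_k)\ge3\rho k,\qquad (p_k|p_{i+1})_{p_i}\ge5\rho-1\quad(i<k). \tag{S.3}$$

The claim, (S.3), and hyperbolicity give $(p_0|p_k)_{p_i}\le\rho+2$. By Proposition 2.1(ii),

$$d(p_i,[p_0,p_k])\le2\rho. \tag{S.4}$$

The set $Z$ of leaves has $N^L$ points. By (S.3), they are at mutual distance at least $6\rho L\ge D/6$.

*Step 2: the constraint sets.* For a leaf $z$ with path $o=v_0,\dots,v_{2L}=z$, put

$$X_z^k:=\operatorname{conv}\bigcup_{i\le k}\mathbb B(v_i,2\rho),\qquad X_z:=X_z^{2L}.$$

The set $X_z$ is compact, contains $\mathbb B(o,1)$, and has diameter at most $12L\rho+4\rho\le D$. Neighborhoods of segments are convex, so (S.4) shows that $X_z$ lies within distance $4\rho$ of $[o,z]$. Proposition 2.2(iii) gives

$$\Gamma(X_z)^2\le24D^2+80(4\rho)^3\le\gamma^2 .$$

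Thus $P_{X_z}\in\mathcal T(D,\gamma)$.

*Step 3: what a projection reveals.* Call a child $a$ of $v$ *visible from $x$* if $(x|a)_v>\rho+1$. By (S.2) and hyperbolicity, each vertex has at most one child visible from $x$. We claim that

$$v_{k+1}\text{ is not visible from }x\quad\Longrightarrow\quad P_{X_z}(x)=P_{X_z^k}(x). \tag{S.5}$$

Let $p:=P_{X_z^k}(x)$. We may assume $p\ne x$. The open half-space

$$U:=\{q:\langle u_p(x),u_p(q)\rangle>0\}$$

contains $x$ and misses $X_z^k$. Both $U$ and its complement are convex, and $p$ is the point of $M\setminus U$ nearest to $x$. It therefore suffices to show that $U$ misses $\mathbb B(v_j,2\rho)$ for all $j>k$.

Suppose that $q\in U\cap\mathbb B(v_j,2\rho)$. The segment $[x,q]\subset U$ misses $\mathbb B(v_k,2\rho)$, so $(x|q)_{v_k}\ge2\rho-2$. By (S.3) and the Lipschitz property, $(q|v_{k+1})_{v_k}\ge3\rho-1$. Hyperbolicity gives $(x|v_{k+1})_{v_k}\ge2\rho-3>\rho+1$, so $v_{k+1}$ is visible. This proves (S.5).

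We may assume that the algorithm makes exactly $Q$ evaluations, at points $x_1,\dots,x_Q$. Put $k_0:=0$. Let $k_i$ be the least $k\ge k_{i-1}$ such that $k=2L$ or $v_{k+1}$ is not visible from $x_i$.

Given $x_i$ and $v_0,\dots,v_{k_{i-1}}$, the integer $k_i$ determines $v_0,\dots,v_{k_i}$, because visible children are unique. By (S.5), it also determines $P_{X_z}(x_i)$. We may therefore give the algorithm $k_i$ in place of the projection. The sequence $(k_1,\dots,k_Q)$ is nondecreasing in $\{0,\dots,2L\}$, so it takes at most $(Q+1)^{2L}$ values.

*Step 4: information.* Let $z$ be uniform on $Z$, and put $s:=\sqrt{D/n}/28$. With $\xi$ a standard Gaussian vector in $T_xM$, define

$$f(x):=s\,d(x,z),\qquad \mathsf G(x,\xi):=-s\,u_x(z)+\xi/\sqrt{2m}.$$

Conditions (C1)–(C3) hold, and $f_\star=0$ because $z\in X_z$.

Each subgradient reply adds at most $ms^2$ to the information about $z$. The reply $k_i$ adds at most its entropy given the past, which is at most its entropy given $k_1,\dots,k_{i-1}$. The latter entropies sum to the entropy of $(k_1,\dots,k_Q)$. Since $m\rho\ge100$, we have $\log(Q+1)\le\log2+m\rho/125\le m\rho/48$. Therefore

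$$I(z;\hat x)\le nms^2+2L\log(Q+1)\le\frac{Lm\rho}{24}+\frac{Lm\rho}{24}\le\frac13\log|Z|.$$

By Lemma S.1, the average error is at least $sD/120=D\sqrt{D/n}/3360$. This exceeds the stated bound because $D\ge1600$. ∎

*Proof of Theorem 5.3:* We reconstruct $X=\mathrm{Fix}(T)$ to accuracy of order $\tau:=1/\sqrt n$ and then apply Theorem 5.1.

*Step 1: covering $X$.* Put $r:=\gamma^{2/3}$ and $t:=\lceil900r\rceil$. Since $\log_2b_r(X)\le\gamma^2/r^2=r$, Proposition 4.2 applies to $\mathrm{Search}(r,t)$. We use this search only as a counting device.

Restrict the answers to each question $v$ to a $1$-net of the sphere of radius $22$ about $v$. By Proposition 2.1(v), such a net needs at most $e^{Cm}$ points, so the resulting decision tree has at most $e^{Cmt}$ nodes.

If $d(v,x)\ge22$, one of these answers is true for $x$. Every $x\in X$ is therefore within distance $22$ of some question or is plausible at some leaf. Hence $X$ is covered by $e^{Cmr}$ balls of radius $8000r$. By Proposition 2.1(v), every $\tau$-separated set within distance $4$ of $X$ has size at most

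$$\exp\big(Cm(\gamma^{2/3}+\log n)\big). \tag{S.6}$$

*Step 2: a local test.* Use the Klein model centered at $o$, in which convex sets are Euclidean convex. If $T(x)\ne x$, the half-space $\{q:d(q,T(x))\le d(q,x)\}$ contains $X$ and excludes $x$. Thus $T$ is a separation oracle for $X$.

To *test* a point $a$, search for a point of $X\cap\mathbb B(a,2\tau)$ by the center-of-gravity method, starting from $\mathbb B(o,D)$. If the current centroid is not in this intersection, cut it off using $T$ or the known ball $\mathbb B(a,2\tau)$. By Grünbaum's theorem [10], a half-space that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Suppose that some $x\in X$ has $d(x,a)\le\tau$. On $\mathbb B(o,D)$, hyperbolic lengths are at most $e^{2D}$ times Euclidean lengths. The Euclidean homothety with center $x$ and ratio $\mu:=\tau e^{-2D}/2$ therefore maps $\mathbb B(o,1)$ into $X\cap\mathbb B(a,2\tau)$. This set thus has at least $(\mu\tanh1)^m$ times the initial volume.

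We stop each test after $Cm(D+\log n)$ cuts. The test then succeeds whenever $d(a,X)\le\tau$.

*Step 3: exploration.* Fix a maximal $\tau$-separated set $\mathcal N\subset M$ containing $o$. Test $o$. Whenever the test at $a$ succeeds, test all untested points of $\mathcal N$ within distance $2\tau$ of $a$.

The finitely many nonempty closed sets $X\cap\mathbb B(a,\tau)$, $a\in\mathcal N$, cover the connected set $X$. Hence every $a\in\mathcal N$ with $d(a,X)\le\tau$ is reached and passes its test. All tested points lie within distance $4\tau$ of $X$, so (S.6) bounds their number. Since $D\le\gamma$, the total number of evaluations obeys the stated bound.

Let $X'\subset X$ be the convex hull of $o$ and the points found. Every point of $X$ is within distance $3\tau$ of $X'$, so $\min_{X'}f\le f_\star+3/\sqrt n$. The set $X'$ is known and $\Gamma(X')\le\gamma$. Applying the upper bound of Theorem 5.1 to $X'$ completes the proof. ∎

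## Proofs of Corollary 5.1 and Proposition 6.1

*Proof of Corollary 5.1:* Draw the instances of Theorem 5.2 independently in the factors, and let $f$ be the sum of their objectives. An algorithm for the product yields an algorithm for factor $i$ by simulating the other factors. The bound on the average error thus holds in each factor, and the errors add. ∎

*Proof of Proposition 6.1:* By Proposition 2.2(ii), we may assume that $D$ exceeds any fixed constant.

(i) Let $x\in X\setminus\{o\}$. The open half-space $\{q:\langle u_x(q),u_x(o)\rangle>0\}$ is convex and excludes $x$, so it excludes some vertex $a$. Then $\|u_x(a)-u_x(o)\|\ge1$, and Proposition 2.1(ii) and (iv) give $d(x,[o,a])\le3$. Thus $X$ is covered by $N$ tubes of radius $3$. Proposition 2.2(iii) gives $\Gamma(X)^2\le D^2\log_2N+CD^2$.

(ii) Use the same tubes. By Proposition 2.1(iv) and the Lipschitz property, points of different tubes have product at most $6+\log2<9$. Assign each point of a binary subset of $X$ to one tube that contains it. By Proposition 2.2(i), at most $8$ tubes are used, so the argument of (i) applies with $N=8$.

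(iii) Let $p$ be the midpoint of two points of $X$ at distance $D$. If $X\subset\mathbb B(x,\lambda)$, the hyperbolic median formula gives $\cosh d(x,p)\le\cosh\lambda/\cosh(D/2)$, and hence $d(x,p)\le\lambda-D/2+2$. Therefore $X\supset\mathbb B(p,D')$ with $D':=D/2-2$.

Build the tree of Theorem 5.2 with root $p$ and parameters $(D',40D')$. Its leaves lie in $X$. Step 4 of that proof, with $Q=0$, gives $\mathcal E_n(X)\ge cD^{3/2}/\sqrt n$ for $n\ge D$. The upper bound of Theorem 5.1 then gives $\Gamma(X)\ge cD^{3/2}$. ∎
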